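# Ridge Leverage Score Sampling Is Exactly as Hard as Coupon Collecting

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Alaoui and Mahoney showed that kernel ridge regression keeps its statistical accuracy, with probability $1-\rho$, when the kernel matrix is replaced by a sketch of about $8d_{\rm eff}\log(n/\rho)$ columns drawn by ridge leverage. They suggested that a tail bound designed for this problem might do better. We determine exactly how much better. With a Poisson number of draws, the worst-case probability that their guarantee holds is the probability of collecting all of $\frac32d_{\rm eff}$ equally likely coupons, as soon as there are two draws per coupon on average. No other sampling distribution has a better worst case. With a fixed number of draws, we determine the worst-case failure probability $\rho$ up to a factor $1+O(\rho)$. The same law governs their squared length algorithm for approximating the scores. The proofs replace matrix concentration by martingale arguments for spectral functions of the residual matrix.

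## 1 Introduction

We study how many independently drawn columns the Nyström method needs in order to match the predictive performance of kernel ridge regression. Upper bounds on this number come from *matrix concentration*. Lower bounds come from *coupon collecting*: if the data form mutually orthogonal groups, each group must be sampled. We show that the second argument gives the exact answer.

El Alaoui and Mahoney [1], improving a result of Bach [2], introduced ridge leverage scores. They proved that
$$p\ge 8\left(d+\tfrac16\right)\log(n/\rho)$$
draws inflate the risk by at most $(1+2\epsilon)^2$, where $d=d_{\rm eff}$ is the effective dimensionality at regularization $\lambda\epsilon$. They remarked that a better adapted concentration bound might sharpen this, and asked whether $p$ can be reduced. Musco and Musco [3] removed the dependence on $n$, using at most $16d\log(d/\rho)$ columns in expectation for the factor $(1+\epsilon)^2$. For the related squared length sampling of [4], Rudelson and Vershynin [5] had already found the right order, with a coupon example showing that the logarithm is needed. These results do not identify the hardest matrices, the threshold, or the failure probability.

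We prove that, for *every* kernel matrix, a Poisson number of ridge leverage draws with mean $p\ge2N$ inflates the risk by less than $(1+\eta\epsilon)^2$ with probability at least
$$\big(1-e^{-p/N}\big)^N,\qquad N=(1+1/\eta)\,d. \tag{1}$$
For integer $N$, there is a matrix on which no sampling distribution exceeds (1). Our bounds for a fixed number of draws are almost as precise. For $n=10^6$, $d=100$ and $\rho=0.01$, the formula of [1] asks for 14,762 columns. We show that 1,438 always suffice and that 1,436 do not.

For ordinary leverage scores of a matrix of rank $d$, the comparison with coupon collecting is a folklore argument: a draw leaves a $j$-dimensional span with probability at least $1-j/d$ (compare [6]). For a general spectrum there is no rank to count. A new column may lower many eigenvalues slightly and remove none, and a single large eigenvalue can survive many draws when it is mixed with small ones. We therefore follow a time-dependent function of the whole spectrum, designed to lose nothing on the coupon example. Two ingredients have precedents. Resolvents and determinants under rank-one updates are the tools of the barrier and interlacing methods [7, 8, 9]. The expected decrease of the residual underlies the analysis of randomly pivoted Cholesky [10], where traces of truncated powers have recently been used to control the operator norm [11].

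Our lower bounds concern sampling with replacement from a fixed distribution, as in [1]. Adaptive selection [10, 12] is a different problem. So is the number of kernel entries needed to approximate the regression coefficients, which was studied in [13].

## 2 Preliminaries and notation

Let $K\ne0$ be an $n\times n$ positive semi-definite kernel matrix. We observe $y=f^*+\sigma\xi$, where $f^*\in\operatorname{range}(K)$ and $\xi$ is standard Gaussian. For $L\succeq0$ and $\lambda>0$, the estimator $\hat f_L=L(L+n\lambda I)^{-1}y$ has risk
$$\mathcal R(\hat f_L)=\frac1n\mathsf E\|\hat f_L-f^*\|^2=n\lambda^2\|(L+n\lambda I)^{-1}f^*\|^2+\frac{\sigma^2}n\operatorname{Tr}\big(L^2(L+n\lambda I)^{-2}\big).$$
A set $J$ of columns gives the Nyström approximation $L=K_{:,J}K_{J,J}^\dagger K_{J,:}$. The proof in [1] bounds its *risk inflation*
$$\Gamma(L)=\sup_{f^*,\ \sigma>0}\ \mathcal R(\hat f_L)/\mathcal R(\hat f_K).$$

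The ridge leverage scores are $l_i(\lambda)=[K(K+n\lambda I)^{-1}]_{ii}$. We fix $\epsilon>0$ and write
$$\mu=n\lambda\epsilon,\qquad l_i=l_i(\lambda\epsilon),\qquad d=\sum_il_i.$$

Columns are drawn with replacement from a distribution $(p_i)$. In the *fixed model* there are exactly $p$ draws. In the *Poisson model* the number of draws is Poisson with mean $p$, so the columns enter $J$ independently with probabilities $1-e^{-pp_i}$.

Given vectors $\psi_1,\dots,\psi_n$, let $Q_J$ be the orthogonal projection onto $\{\psi_i:i\in J\}^\perp$, and put
$$M=\sum_i\psi_i\psi_i^\top,\qquad M_J=Q_JMQ_J.$$
The operator norm $\|M_J\|$ is the squared spectral error of projecting the matrix $[\psi_1,\dots,\psi_n]$ onto its chosen columns. It does not increase when $J$ grows.

## 3 Sharpening prior bounds: new results

All proofs are in the appendix.

### 3.1 A structural result

The structural condition in [1] asks that a weighted sum of sampled vectors be close to its mean, although $L$ does not depend on the weights. We use a condition without weights, which is also necessary for the spectral error bound.

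**Theorem 1.** *Let $\eta>0$, and let $\psi_i$ be the columns of $(1+1/\eta)^{1/2}(K+\mu I)^{-1/2}K^{1/2}$, so that $\|\psi_i\|^2=(1+1/\eta)l_i$. Then*
$$\|M_J\|<1\iff\|K-L\|<\eta\mu.$$
*When these inequalities hold, $\Gamma(L)<(1+\eta\epsilon)^2$.*

The last assertion is known. It is the argument of [1, Lemma 2], credited there to Bach, applied directly to $L$ as in [3]. It needs no lower bound on $\lambda$.

### 3.2 An exact tail bound for squared length sampling

The next theorem is our main technical result. It holds for arbitrary vectors in any dimension.

**Theorem 2.** *Let $T\ge2$ or $0<T\le2/5$. Suppose that each index $i$ belongs to $J$ independently, with probability at least $1-e^{-T\|\psi_i\|^2}$. Then*
$$\Pr\big(\|M_J\|<1\big)\ \ge\ \big(1-e^{-T}\big)^{\operatorname{Tr}M}.$$

For a fixed number of draws, we bound the expected number of eigenvalues that remain too large.

**Theorem 3.** *Let $J$ consist of $p$ draws with $p_i\ge q\|\psi_i\|^2$, where $q\in(0,1)$. For every $a\in[0,1)$,*
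$$\mathsf E\,\#\{j:\lambda_j(M_J)\ge1\}\ \le\ (1-q)^p\,\frac{\operatorname{Tr}(M-aI)_+}{1-a}.$$

**Remarks:** 1. Both bounds are equalities for orthonormal vectors, when the conditions on the probabilities are equalities.

2. Letting $T\to0$ in Theorem 2 shows that some $J$ with $|J|\le\operatorname{Tr}M$ has $\|M_J\|<1$. Otherwise the left side would be $O(T^{\lfloor\operatorname{Tr}M\rfloor+1})$. Existence statements of this kind are usually obtained by the methods of [7, 8, 9]. Here one inequality gives both the optimal number of chosen columns and the optimal number of random ones.

3. We have not proved Theorem 2 for $2/5<T<2$. In that range its right side is below $0.87^{\operatorname{Tr}M}$, so the gap does not affect high-probability guarantees.

### 3.3 Main statistical result: the worst case of approximate kernel ridge regression

**Theorem 4.** *Let $\eta>0$ and $N=(1+1/\eta)d>1$. Call a sample successful if $\Gamma(L)<(1+\eta\epsilon)^2$.*

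*(a) Let $K$ be any kernel matrix, and let $p_i\ge\beta l_i/d$ for some $\beta\in(0,1]$. The probability of success is at least*
$$\big(1-e^{-\beta p/N}\big)^N\quad\text{in the Poisson model with }p\ge2N/\beta,$$
$$1-N(1-\beta/N)^p\quad\text{in the fixed model.}$$

*(b) If $N\le n$ is an integer, there is a kernel matrix of effective dimensionality $d$ on which, for every distribution $(p_i)$, the probability of success is at most*
$$\big(1-e^{-p/N}\big)^N\quad\text{in the Poisson model,}$$
$$\big(1-(1-1/N)^p\big)^N\quad\text{in the fixed model.}$$

*(c) Let $N\to\infty$ through integers, with $n\ge N$ and $p=\lceil N(\log N+c)\rceil$ for a constant $c$. In the fixed model, the worst-case success probability of ridge leverage sampling tends to $\exp(-e^{-c})$.*

In the Poisson model, ridge leverage is thus exactly minimax, even among distributions chosen with full knowledge of $K$. For integer $N$, the least mean number of draws that guarantees success with probability $1-\rho$ is
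$$p^\star=N\log\frac1{1-(1-\rho)^{1/N}}.$$
The condition $p^\star\ge2N$ is automatic if $\rho\le1/8$, or if $\rho\le1/2$ and $N\ge5$. In the fixed model, the minimax failure probability lies between $1-e^{-m}$ and $m$, where $m=N(1-1/N)^p$.

**Remarks:** 1. The guarantee of [1] is the case $\eta=2$, and here Theorem 3 also shrinks the logarithm. Let $k\ge1$ be the number of eigenvalues of $K$ above $\mu$. The eigenvalues of $M$ are below $3/2$, and exactly $k$ of them exceed $3/4$. Taking $a=0$ or $a=3/4$ shows that
$$p\ \ge\ \frac{3d}{2\beta}\,\log\frac{\min\{3d/2,\ 3k\}}\rho$$
draws suffice. For bounded $k$ and fixed $\rho,\beta$, this is $O(d)$, compared with $O(d\log d)$ in [3].

2. Take $\eta=1$, $d\ge1$ and $\rho\le1/8$. By Theorems 1 and 2, the inclusion probabilities $\min\{1,16l_i\log(d/\rho)\}$ of [3, Theorem 3] can be replaced by $\min\{1,2l_i\log(2d/\rho)\}$, with the same spectral guarantee.

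3. Part (b) concerns the guarantee that is uniform in $f^*$, which is what the proofs in [1, 3] deliver. We do not claim the same constant for a single target fixed in advance.

### 3.4 Main algorithmic result: the worst case of the fast score approximation

The algorithm of [1] draws columns with $p_i=K_{ii}/\operatorname{Tr}K$ and returns $\tilde l_i=[L(L+n\lambda I)^{-1}]_{ii}$. With $N=\operatorname{Tr}K/(n\lambda\epsilon)$, it is shown there that $8(N+\frac16)\log(n/\rho)$ draws give additive error $2\epsilon$.

**Theorem 5.** *Let $N=\operatorname{Tr}K/(n\lambda\epsilon)>1$. Call a sample successful if*
$$0\le l_i(\lambda)-\tilde l_i<\frac\epsilon{1+\epsilon}\qquad\text{for all }i.$$
*Sampling with $p_i=K_{ii}/\operatorname{Tr}K$ satisfies the bounds of Theorem 4(a) with $\beta=1$. If $N\le n$ is an integer, some matrix with this trace satisfies the bounds of Theorem 4(b) for every distribution.*

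So $N\log(N/\rho)$ draws suffice for less than half the error, and the leading constant $1$ cannot be lowered.

## 4 Examples

The hardest matrices in Theorem 4 consist of $N$ orthogonal groups of identical points, with each group contributing an eigenvalue exactly at the tolerance $\eta\mu$.

The numbers in the introduction correspond to $\eta=2$ and $N=150$. Part (a) gives success probability at least $0.99$ when $p\ge1437.6$. Part (b) excludes this probability when $p\le1436.8$. The minimax number of draws is therefore 1,437 or 1,438.

One can also ask about the *easiest* matrices, since [1] asks whether $d$ is a lower bound on $p$. For the spectral error of ridge leverage sampling on an individual matrix, the right lower bound is $\sqrt d$.

**Proposition 6.** *Use the fixed model with $p_i=l_i/d$. Every $K$ with $\|K\|\ge4\mu$ satisfies*
$$\Pr\big(\|K-L\|<2\mu\big)\le12p^2/d.$$
*There are such matrices, with $d$ arbitrarily large, for which this probability is at least $0.99$ with $p=O(\sqrt d)$.*

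## 5 Conclusion

Both guarantees of El Alaoui and Mahoney can be improved up to the coupon collector's law and no further. Two questions remain. The first is whether Theorem 2 holds for $2/5<T<2$. The second is whether, in the fixed model, the coupon collector's success probability is exactly the worst case for every $p$. We have proved exactness there for the expected number of remaining large eigenvalues and for the limit law.

## A Proof of Theorem 1

Let $P$ be the orthogonal projection onto $Y=\{y:(K^{1/2}y)_i=0\text{ for all }i\in J\}$. Then $K-L=K^{1/2}PK^{1/2}\succeq0$, and this matrix has the same eigenvalues as $PKP$. So $\|K-L\|<\eta\mu$ if and only if $y^\top Ky<\eta\mu\|y\|^2$ for all nonzero $y\in Y$.

The substitution $x=(K+\mu I)^{1/2}y$ maps $Y$ onto the range of $Q_J$, and
$$x^\top Mx-\|x\|^2=\eta^{-1}y^\top Ky-\mu\|y\|^2.$$
This proves the equivalence.

The identity
$$(L+n\lambda I)^{-1}=\big(I+(L+n\lambda I)^{-1}(K-L)\big)(K+n\lambda I)^{-1}$$
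shows that the first term of the risk grows by a factor of at most $(1+\|K-L\|/(n\lambda))^2$. The second term is increasing in each eigenvalue, so it does not grow. ∎

## B Proof of Theorem 2

For $R\succeq0$ and a unit vector $u$, write $R^u=(I-uu^\top)R(I-uu^\top)$. This matrix has the same eigenvalues as $R-R^{1/2}uu^\top R^{1/2}$. Hence its ordered eigenvalues are at most those of $R$.

Adding $i$ to $J$ changes nothing if $Q_J\psi_i=0$. For the other indices, put $u_i=Q_J\psi_i/\|Q_J\psi_i\|$. Then
$$M_{J\cup\{i\}}=(M_J)^{u_i},\qquad\sum_i\|Q_J\psi_i\|^2u_iu_i^\top=M_J,\qquad\|Q_J\psi_i\|\le\|\psi_i\|. \tag{2}$$

Let index $i$ enter a set $J_t$ at an independent exponential time of rate $\|\psi_i\|^2$. By monotonicity in $J$, it suffices to prove the theorem for $J_T$.

### B.1 Three lemmas

A *profile* is a continuous nonincreasing function $w:[0,\infty)\to[0,1]$ with $w(0)=1$. We write $f=-\log w$. A function $h$ on $\{w>0\}$ is a *gain* for $w$ if
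$$\det w(R^u)\ge\det w(R)\,\big(1+u^\top h(R)u\big)$$
for all unit vectors $u$ and all $R\succeq0$ with $\det w(R)>0$.

**Lemma 1.** *Let $w_t$ be profiles with gains $h_t$, for $t$ in a compact interval. Suppose that, for each $x$, the map $t\mapsto w_t(x)$ is Lipschitz and*
$$\partial_tf_t(x)\le x\,h_t(x) \tag{3}$$
*for almost every $t$ with $w_t(x)>0$. Then $\mathsf E\det w_t(M_{J_t})$ is nondecreasing on the interval.*

*Proof.* Write $V_t(R)=\det w_t(R)$. The chain $J_t$ has finitely many states, so the expectation is Lipschitz in $t$. For almost every $t$, its derivative is the expectation, at $R=M_{J_t}$, of
$$\partial_tV_t(R)+\sum_i\|\psi_i\|^2\big(V_t(R^{u_i})-V_t(R)\big).$$
Each term of the sum is nonnegative. If $V_t(R)=0$, the time derivative vanishes because $V\ge0$. Otherwise, replace $\|\psi_i\|$ by $\|Q_{J_t}\psi_i\|$ and use (2). This gives the lower bound
$$V_t(R)\operatorname{Tr}\big(Rh_t(R)-\partial_tf_t(R)\big)\ge0.\qquad∎$$

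**Lemma 2.** *Let $b>0$, $z\ge0$ and $\zeta=z/b$. Let $f(x)=bx/(1-zx)$ for $zx<1$, and $f(x)=\infty$ otherwise. Suppose that $H(y)=(1+\zeta y)(c_0+c_1y)$ satisfies $H(y)\le e^y-1$ for all $y\ge0$. Then $H\circ f$ is a gain for $e^{-f}$.*

*Proof.* Put $G=(I-zR)^{-1}=I+\zeta f(R)$. The Sherman–Morrison formula gives
$$\Delta:=\operatorname{Tr}f(R)-\operatorname{Tr}f(R^u)=\frac{b\,u^\top RG^2u}{u^\top Gu}=\frac{u^\top Gf(R)u}{u^\top Gu}\ge0.$$
Therefore $u^\top H(f(R))u=(u^\top Gu)(c_0+c_1\Delta)$, and we must show that this is at most $e^\Delta-1$. That is clear if $c_0+c_1\Delta\le0$. Otherwise, Cauchy–Schwarz gives
$$u^\top Gu\le\frac{u^\top G^2u}{u^\top Gu}=1+\zeta\Delta,$$
so the quantity is at most $H(\Delta)\le e^\Delta-1$. ∎

**Lemma 3.** *Let $a\ge0$, and let the profile $w$ equal $1$ on $[0,a]$ and be convex on $[a,\infty)$. Put $h(x)=0$ for $x\le a$ and $h(x)=(x-a)f'(x)$ for $x>a$, where $f'$ is the right derivative. Then $h$ is a gain for $w$.*

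*Proof.* Put $X=(R-aI)_+$, $W(y)=w(a+y)$ and $\tilde u=X^{1/2}u$. Since $R^u\preceq aI+X^u$,
$$\det w(R)=\det W(X),\qquad\det w(R^u)\ge\det W(X-\tilde u\tilde u^\top).$$
With $g=-\log W$, it remains to prove
$$\det W(X-\tilde u\tilde u^\top)\ge\det W(X)\,\big(1+\tilde u^\top g'(X)\tilde u\big). \tag{4}$$

First suppose that $W$ is smooth, positive and convex, with $W'<0$. Convexity means $g''\le(g')^2$, that is, $(1/g')'\ge-1$. Integrating shows that the divided differences of $g'$ satisfy
$$g'[x,y]\le g'(x)g'(y).$$

For $\tau\in[0,1]$, let $\varphi(\tau)=\operatorname{Tr}g(X-\tau\tilde u\tilde u^\top)$. Let $y_j\ge0$ be the eigenvalues of $X-\tau\tilde u\tilde u^\top$, and let $\tilde u_j$ be the coordinates of $\tilde u$ in its eigenbasis. The formula for derivatives of matrix functions [14, §V.3] gives
$$\varphi'=-\sum_jg'(y_j)\tilde u_j^2,\qquad\varphi''=\sum_{j,k}g'[y_j,y_k]\,\tilde u_j^2\tilde u_k^2\le(\varphi')^2.$$
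So $e^{-\varphi}$ is convex. Comparing its value at $1$ with its tangent at $0$ gives (4).

In general, apply this to $W_\delta(y)=\int W(y+\delta\tau)\chi(\tau)\,d\tau+\delta e^{-y}$, where $\chi$ is a smooth probability density supported in $[1,2]$. As $\delta\to0$, $W_\delta$ converges to $W$, and $W_\delta'$ converges to its right derivative on $(0,\infty)$. The derivative at $0$ plays no role, because $\tilde u\perp\ker X$. ∎

### B.2 The parameters

For $0\le t<T$, define
$$B=\frac1{e^{T-t}-1},\qquad A=\log(1+B),\qquad s=t+\frac{A(0)}{B(0)},\qquad r=\frac2A-\frac2{sB}.$$
Here $e^{-A}=1-e^{-(T-t)}$ is the probability of collecting one coupon of rate $1$ in the remaining time. All our profiles will take this value at $x=1$.

Put $v=sB(x-1)$. With dots denoting time derivatives at fixed $x$,
$$\dot A=B,\qquad\dot B=B(1+B),\qquad\dot v=v\left(\frac1s+1+B\right),$$
$$\dot r=\frac2{sB}-\frac{Br^2}2-\frac{2(r-1)}s. \tag{5}$$
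To obtain (5), differentiate $r$ and substitute $1/A=r/2+1/(sB)$.

We use the elementary inequality
$$\log(1+y)\ge\frac{2y}{2+y}\qquad(y\ge0). \tag{6}$$
It gives $1/A\le1/B+1/2$. Consequently $s\le1$ implies $r\le1$, and $r\ge1$ implies $s\ge1$.

The ratio $\kappa=sB/A$ increases from $\kappa(0)=1$. Hence $r=(2/A)(1-1/\kappa)\ge0$ and $r(0)=0$.

**If $T\le2/5$,** then $B(0)\ge2$, so $s\le2/5+(\log3)/2<1$. Thus $r\le1$ throughout.

**If $T\ge2$,** consider $t_*=T-3/2$. We have $A(0)/B(0)\ge1-B(0)/2>0.92$. At $t_*$, therefore, $s>1.42$ and $1/B>3.48$. Since $A\le B$,
$$r(t_*)\ge\frac2B\left(1-\frac1s\right)>2.$$
Let $t_1<t_2<t_*$ be the first times at which $r=1$ and $r=2$. Whenever $r=1$ before $t_*$, we have $B<0.29$, and (5) gives $\dot r=2/A-1-B/2>0$. So $r\le1$ on $[0,t_1]$ and $1\le r\le2$ on $[t_1,t_2]$.

We now define the profiles in three stages. For $T\le2/5$, only the first stage is used.

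### B.3 First stage: $r\le1$

Set $b=A/\kappa$ and $z=1-1/\kappa$. Take $w_t=e^{-F_t}$, where
$$F_t(x)=\frac{bx}{1-zx}=A+\frac v{1-rv/2}$$
below the pole, and $F_t=\infty$ from the pole on. With $\zeta=z/b$,
$$\partial_tF_t(x)=xH(F_t(x)),\qquad H(y)=(1+\zeta y)(\dot b+\dot zy). \tag{7}$$
By Lemma 2, condition (3) holds if $H(y)\le e^y-1$ for $y\ge0$.

We have $F_t(1)=A$ and $F_t'(1)=sB$. Evaluating (7) and its $x$-derivative at $x=1$ gives
$$H(A)=B=e^A-1,\qquad H'(A)=1+B=e^A.$$
By Taylor's formula, $e^y-1-H(y)=(y-A)^2D(y)$, where
$$D(y)=\int_0^1(1-\tau)e^{A+\tau(y-A)}\,d\tau-\zeta\dot z$$
is increasing. Since $D(0)=-\dot b/A^2$, it suffices to check that $\dot b\le0$. From $b=A^2/(sB)$ and $1/s=B/A-rB/2$,
$$\frac{\dot b}b=\frac{2B}A-\frac1s-1-B=B\left(\frac1A-\frac1B-1+\frac r2\right)\le0,$$
by (6) and $r\le1$.

### B.4 Second stage: $t_1\le t\le t_2$

Now $s\ge1$. Put $a=1-1/s$, which corresponds to $v=-B$. Let $\omega=1-rv/2$, and let $E(v)=e^{-v/\omega}$ when $\omega>0$ and $E(v)=0$ otherwise. Define
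$$w_t(x)=\begin{cases}1,&x\le a,\\ e^{-A}(1-v),&a\le x\le1,\\ e^{-A}\max\{1-v,\ E(v)\},&x\ge1.\end{cases}$$

*The switch does not decrease the profile.* At $t_1$ we have $r=1$. The inequality $w_{t_1}\ge e^{-F_{t_1}}$ is immediate for $x\le a$ and for $x\ge1$. Between these points it is (6) with $y=-v$.

*The profile is convex on $[a,\infty)$.* The function $E$ is smooth on $[0,\infty)$, with $E''=E\omega^{-4}(1-r\omega)$ where $\omega>0$. So $E$ is concave on an interval $[0,v_*]$, possibly a single point, and convex after it. Its tangent at $0$ is $1-v$. The maximum therefore equals $1-v$ up to $v_*$. Beyond $v_*$ it is convex and at least $1-v$, which proves the claim. We use the gain of Lemma 3.

*Condition (3) holds.* For $x\le a$ we have $f_t(x)=0$, so the time derivative vanishes whenever it exists.

For $x>a$, the function $f_t$ is the minimum of at most two smooth branches of the form $A+g(v,r)$. Where $\partial_tf_t$ exists, it agrees with the time derivative of every branch attaining the minimum. The right $x$-derivative agrees with that of one such branch. It is thus enough to check each branch.

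Using $x-a=(B+v)/(sB)$ and $x=1+v/(sB)$, we obtain
$$x(x-a)f_t'(x)-\partial_tf_t(x)=g_v\left(B(1-v)+\frac{v^2}{sB}\right)-B-g_r\dot r. \tag{8}$$

- For $g=-\log(1-v)$ with $v<1$, the right side is $\dfrac{v^2}{sB(1-v)}\ge0$.
- For $g=v/\omega$ with $v\ge0$, we have $g_v=\omega^{-2}$ and $g_r=v^2\omega^{-2}/2$. Also $1-v-\omega^2=(r-1)v-r^2v^2/4$. After substituting (5), the right side becomes $\omega^{-2}(r-1)\,v\,(B+v/s)\ge0$.

### B.5 Third stage and conclusion

At $t_2$ we have $r=2$, and $E(v)\le(1-v)_+$ for $v\ge0$. The profile is then
$$w_t(x)=\min\{1,\ e^{-A}(1-v)_+\}.$$
Keep this formula for $t_2\le t<T$. Lemma 3 applies with $a=1-1/s$, and (3) follows from the first case of (8).

By Lemma 1 and the comparison at $t_1$, the quantity $\mathsf E\det w_t(M_{J_t})$ is nondecreasing on $[0,T)$. Since $F_0(x)=A(0)x$, its initial value is $(1-e^{-T})^{\operatorname{Tr}M}$.

If $\|M_{J_T}\|\ge1$, then $\|M_{J_t}\|\ge1$, and so $\det w_t(M_{J_t})\le w_t(1)=e^{-A(t)}$. In all cases the determinant is at most $1$. Therefore
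$$(1-e^{-T})^{\operatorname{Tr}M}\le\Pr\big(\|M_{J_T}\|<1\big)+e^{-A(t)}.$$
The last term tends to $0$ as $t\to T$. ∎

## C Proof of Theorem 3

For $s\ge1$, let $\phi_s(x)=(1+s(x-1))_+$. This function is convex and vanishes at $0$.

Choose an orthonormal eigenbasis $(e_j)$ of $R^u$ in $u^\perp$. Its eigenvalues there are $e_j^\top Re_j$, so Jensen's inequality gives
$$\operatorname{Tr}\phi_s(R^u)\le\sum_je_j^\top\phi_s(R)e_j=\operatorname{Tr}\phi_s(R)-u^\top\phi_s(R)u.$$
If $R'$ results from $R=M_J$ by one more draw, then (2) gives
$$\mathsf E[\operatorname{Tr}\phi_s(R')\mid J]\le\operatorname{Tr}\big((I-qR)\phi_s(R)\big). \tag{9}$$

Let $\delta=q/(1-q)$. We claim that
$$(1-qx)\,\phi_{s+\delta}(x)\le(1-q)\,\phi_s(x). \tag{10}$$
This is clear if $\phi_{s+\delta}(x)=0$. Otherwise, with $y=x-1$, the left side equals
$$(1-q)(1-\delta y)\big(1+(s+\delta)y\big)=(1-q)\big(1+sy-\delta(s+\delta)y^2\big),$$
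and the claim follows.

Apply (9) and (10) $p$ times, with $s=1/(1-a)$. For the final set $J$,
$$\mathsf E\operatorname{Tr}\phi_{s+p\delta}(M_J)\le(1-q)^p\operatorname{Tr}\phi_s(M).$$
Finally, $\phi_s(x)=(x-a)_+/(1-a)$, and $\phi_{s+p\delta}\ge1$ on $[1,\infty)$. ∎

## D Proofs of Theorems 4 and 5

**Theorem 4(a).** The vectors of Theorem 1 satisfy $\operatorname{Tr}M=N$ and $p_i\ge(\beta/N)\|\psi_i\|^2$. In the Poisson model, apply Theorem 2 with $T=\beta p/N$. In the fixed model, apply Theorem 3 with $q=\beta/N$ and $a=0$, followed by Markov's inequality.

**Theorem 4(b).** We scale the usual coupon example [5, Proposition 3.9] to the tolerance. Partition the points into $N$ nonempty groups. Let $\Pi$ project onto the vectors that are constant on each group, and set $K=\eta\mu\Pi$. Its effective dimensionality is $N\eta/(1+\eta)=d$.

If a group is missed, let $f^*$ be its indicator vector. Then $Lf^*=0$ and $Kf^*=\eta\mu f^*$. Letting $\sigma\to0$ gives $\Gamma(L)\ge(1+\eta\epsilon)^2$. Success thus requires a draw from every group.

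Let $q_1,\dots,q_N$ be the masses of the groups under $(p_i)$. In the Poisson model, all groups are hit with probability $\prod_j(1-e^{-pq_j})$. In the fixed model, the group counts $X_j$ are multinomial and hence negatively associated [15], so
$$\Pr(X_j\ge1\text{ for all }j)\le\prod_j\Pr(X_j\ge1)=\prod_j\big(1-(1-q_j)^p\big).$$
In both products, the factors are concave in $q_j$. By the AM–GM and Jensen inequalities, both products are largest when every $q_j=1/N$.

**Theorem 4(c).** The upper bound follows from (b). For the lower bound, compare with the Poisson model of mean $p'=p-p^{2/3}$. By Chebyshev's inequality, it uses more than $p$ draws with probability at most $p^{-1/3}$. The event $\|M_J\|<1$ is increasing in $J$, so in the fixed model its probability is at least
$$(1-e^{-p'/N})^N-p^{-1/3}$$
for large $N$. Since $p'/N=\log N+c+o(1)$, this tends to $\exp(-e^{-c})$. ∎

**Theorem 5.** Let $\psi_i$ be the columns of $(K/\mu)^{1/2}$. Then $\operatorname{Tr}M=N$, $p_i=\|\psi_i\|^2/N$ and $\|M_J\|=\|K-L\|/\mu$. By Theorems 2 and 3, $\delta:=\|K-L\|<\mu$ with the stated probabilities.

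The errors $l_i(\lambda)-\tilde l_i$ are the diagonal entries of
$$Z=n\lambda\big[(L+n\lambda I)^{-1}-(K+n\lambda I)^{-1}\big].$$
Since $L\preceq K\preceq L+\delta I$,
$$0\preceq Z\preceq n\lambda\big[(L+n\lambda I)^{-1}-(L+(n\lambda+\delta)I)^{-1}\big]\preceq\frac\delta{n\lambda+\delta}I\prec\frac\epsilon{1+\epsilon}I.$$

For the converse, let $K$ be diagonal with $N$ entries equal to $\mu$ and the rest zero. Missing any of these $N$ columns causes an error of exactly $\epsilon/(1+\epsilon)$. The computation in Theorem 4(b) applies. ∎

## E Proof of Proposition 6

Use the vectors of Theorem 1 with $\eta=2$, so that $\|M\|\ge6/5$. Let $x$ be a top unit eigenvector of $M$, and let the columns of $U$ be the $p$ drawn vectors, normalized. These columns are independent, with second moment $M/\operatorname{Tr}M\preceq I/d$. Hence
$$\mathsf E\|U^\top U-I\|_F^2\le p(p-1)/d,\qquad\mathsf E\|U^\top x\|^2\le p/d.$$

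If $\|U^\top U-I\|_F\le1/2$ and $\|U^\top x\|^2\le1/12$, then
$$\|Q_Jx\|^2\ge1-2\|U^\top x\|^2\ge5/6,$$
and so $\|M_J\|\ge\frac65\|Q_Jx\|^2\ge1$. By Theorem 1 and Markov's inequality,
$$\Pr\big(\|K-L\|<2\mu\big)\le\frac{4p(p-1)+12p}d\le\frac{12p^2}d.$$

For the example, let $K$ be the Gram matrix of the $n=2m$ vectors
$$\sqrt{2\mu/m}\;e_0\pm\sqrt{\mu/2}\;e_j,\qquad j=1,\dots,m,$$
where $e_0,\dots,e_m$ are orthonormal. Its nonzero eigenvalues are $4\mu$ once and $\mu$ with multiplicity $m$, so $d=4/5+m/2$. The scores are uniform by symmetry.

Once both signs have been drawn for some $j$, the sampled span contains $e_0$, and $\|K-L\|\le\mu$. By the birthday bound, $O(\sqrt m)$ draws achieve this with probability $0.99$. ∎
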